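\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Topt}{T_{\textsc{opt}}}

\title{Lower Bounds for Multi-Resource List Scheduling\\ of Moldable Jobs under Arbitrary Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perotin, Sun and Raghavan showed that, given large enough capacities, list scheduling approximates the makespan of monotonic moldable jobs with precedence constraints on $d$ resource types within $d+o(d)$. They asked whether priorities that depend on the whole graph can bring the ratio below $d$. We show that they cannot. Here, a list schedule is any schedule that never leaves a ready job waiting while its allocation fits. For every $d$ and all sufficiently large capacities, we construct a series-parallel instance on which every list schedule, whatever its allocation and priorities, is more than $d+\ln d$ times longer than optimal. For one resource type we obtain the factor $2.188$, so list scheduling cannot reach the known ratio $2+\epsilon$. If allocations are minimal, meaning that no job holds resources it could give up without slowing down, we prove a lower bound of $d+\sqrt{d/2}-1$. We also give a polynomial-time list algorithm with minimal allocations and ratio $d+O(\sqrt d)$ on general graphs, when all capacities are at least $3d$. The best ratio in this class is therefore $d+\Theta(\sqrt d)$. The lower bounds need no complexity assumption. Like the earlier one, they use jobs that need only some of the resource types.
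\end{abstract}

\section{Introduction}

A scientific workflow is commonly described by a directed acyclic graph of parallel jobs that compete for cores, memory, cache and bandwidth. A job is \emph{moldable} if the scheduler may choose how much of each resource it receives, with the choice fixed for the whole execution. Most algorithms for such workflows have two phases. The first chooses the allocations. The second is list scheduling, which starts a ready job whenever its allocation fits.

Perotin, Sun and Raghavan~\cite{PSR} analyzed this approach for monotonic jobs on $d$ resource types with large enough capacities. On general graphs, they obtained the ratios $1.619d+2.545\sqrt d+1$ and $d+O(d^{2/3})$. On series-parallel (SP) graphs, they obtained $\phi d+1$, where $\phi$ is the golden ratio, and $d+2\sqrt{d-1}$ for $d\ge4$, both up to a factor $1+\epsilon$. They also proved that deterministic list scheduling cannot beat $d$ if its priorities ignore the graph. Their instance is easy once the graph is taken into account, and they left open whether a global priority rule can beat $d$, or whether the lower bound holds for every list-based scheme.

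A bound for every scheme must overcome two freedoms of the first phase. It can shrink a job so that the job fits into a small gap. It can also \emph{pad} jobs with resources they do not need, either to keep them from starting or to hold resources for later jobs. Padding thus imitates the deliberate idleness that list scheduling forbids.

In this paper, we settle the question. We prove the following results in the model of~\cite{PSR}. The three lower bounds hold on SP graphs, for all sufficiently large capacities, for every priority rule, and regardless of running time.
\begin{itemize}
\item With arbitrary allocations, padding included, the ratio of list scheduling exceeds $d+\ln d$. For $d\le4$, it exceeds $1.188d+1$ (Theorem~\ref{thm.any}).
\item With minimal allocations, that is, without padding, the ratio exceeds $d+\sqrt{d/2}-1$ for $d\ge3$ (Theorem~\ref{thm.minimal}).
\item With the allocation phase that~\cite{PSR} uses for SP graphs, the ratios $\phi d+1$ and $d+2\sqrt{d-1}$ are tight as $\epsilon\to0$ (Theorem~\ref{thm.cap}).
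\item On general graphs with capacities at least $3d$, a polynomial-time list algorithm with minimal allocations has ratio $d+2\sqrt{3d}+O(1)$ (Theorem~\ref{thm.upper}).
\end{itemize}
The second and fourth results determine the order of the second term: the best ratio of list scheduling with minimal allocations is $d+\Theta(\sqrt d)$. The first result is also of interest for $d=1$. There, Jansen and Ohnesorge~\cite{JO} recently gave a $(2+\epsilon)$-approximation, and our bound shows that no two-phase list algorithm can match it.

Our main tool is a subgraph that we call a \emph{gate}. An optimal schedule crosses a gate in negligible time. A list schedule cannot cross it in any reasonable time while a job with a small allocation is waiting. A gate therefore imposes ordering constraints that bind list schedules only.

Section~\ref{sec.related} discusses earlier work and Section~\ref{sec.models} states the model. Section~\ref{sec.framework} develops the common construction, from which Section~\ref{sec.lower} derives the lower bounds. Section~\ref{sec.upper} gives the upper bound, and Section~\ref{sec.conclusion} concludes with open questions.

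\section{Related Work}\label{sec.related}

\subsection{Moldable Job Scheduling}

For one resource type, Lep\`ere et al.~\cite{LTW} combined a time-cost tradeoff algorithm~\cite{Skutella}, a cap on allocations, and list scheduling. They obtained the ratio $5.236$ on general graphs and $2.618+\epsilon$ on SP graphs. Jansen and Zhang~\cite{JZ} reduced the former to about $4.73$, and Chen~\cite{Chen} gives further improvements within the same approach. Schwarz~\cite{Schwarz} showed that the analyses giving $4.73$ and $2.618$ are tight for those algorithms. Theorem~\ref{thm.cap} is a multi-resource counterpart of his second result.

In the online setting, Perotin and Sun~\cite{PS} proved lower bounds for list algorithms in which the allocation of a job depends on that job alone. Our Theorems~\ref{thm.any} and~\ref{thm.minimal} allow it to depend on the entire instance.

Jansen and Ohnesorge~\cite{JO} obtained their $(2+\epsilon)$-approximation by planning start times in advance. They also proved that the ratio $2-\epsilon$ is NP-hard. Hyperbolic load profiles, such as the one in Theorem~\ref{thm.any}, appear in their analysis of placing a last moldable job among independent jobs~\cite{JO2}.

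\subsection{Multi-Resource Scheduling}

For rigid jobs with resource demands and precedence constraints, list scheduling can be very poor, as Garey and Graham~\cite{GG} showed. Das and Sun~\cite{DS} give an $\Omega(n)$ lower bound for greedy algorithms on $n$ jobs, in which long narrow jobs repeatedly block a short wide job. Grandl et al.~\cite{Grandl} use similar examples against specific cluster heuristics. We borrow this blocking idea. It does not suffice for monotonic moldable jobs, since the wide job can be shrunk, and our gates take the place of that job.

Guruswami et al.~\cite{GRT} proved that precedence scheduling on dedicated machines is NP-hard to approximate within any constant. In our terms, their instances have unit capacities and a number of types that grows with the input.

The closest work is~\cite{PSR}, which has a journal version~\cite{PKSR}. Theorem numbers below refer to the arXiv version. To our knowledge, no earlier lower bound in that model reaches $d$ for global priorities, for fixed $d\ge3$ and large capacities.

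\section{Models}\label{sec.models}

\subsection{Scheduling Model}

There are $d$ resource types. Type $i$ has an integer capacity $P^{(i)}$, and $P^{\min}=\min_iP^{(i)}$. An \emph{allocation} for job $j$ is an integer vector $p_j$ with $0\le p_j^{(i)}\le P^{(i)}$. The execution time $t_j(p_j)\in(0,\infty]$ is given for every allocation, and the value $\infty$ means that the job cannot run. As in the lower bound of~\cite{PSR}, a job need not use every type. We write $p\preceq q$ if $p^{(i)}\le q^{(i)}$ for all $i$.

\begin{assumption}[Monotonicity~\cite{PSR}]\label{as.mono}
If $p\preceq q$, then $t_j(q)\le t_j(p)\le\big(\max_i q^{(i)}/p^{(i)}\big)\,t_j(q)$, where $0/0=1$ and $x/0=\infty$ for $x>0$.
\end{assumption}

A schedule gives each job an allocation $p_j$ and a start time $s_j\ge0$. The job holds $p_j$ during $[s_j,s_j+t_j(p_j))$. Capacities must be respected, and a job may start only when it is \emph{ready}, that is, when all its predecessors in the precedence graph have completed. We write $T$ for the makespan and $\Topt$ for its minimum over all schedules. As in~\cite{PSR}, an SP graph is built from single edges by two-terminal series and parallel compositions.

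\subsection{List Schedules}

\begin{definition}
A job is \emph{waiting} at time $s$ if it is ready at $s$ and starts after $s$. A schedule is a \emph{list schedule} if at no time does the allocation of a waiting job fit into the unused resources.
\end{definition}

Algorithm~2 of~\cite{PSR} outputs a list schedule however its queue is ordered. The order may be global, may change over time, and may be random. Schemes that hold back a fitting job in favor of a future one fall outside the definition.

\begin{definition}
An allocation $p$ is \emph{minimal} for job $j$ if $t_j(q)>t_j(p)$ for all $q\preceq p$ with $q\ne p$.
\end{definition}

\begin{lemma}\label{lem.events}
In a list schedule, every job starts at time $0$ or at the completion time of another job.
\end{lemma}

\begin{proof}
Suppose that $j$ starts at $s>0$ and that no job completes at $s$. Just before $s$, job $j$ was waiting, and every job then running is still running at $s$. So $j$ fitted while it was waiting, a contradiction.
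\end{proof}

\section{A Common Construction}\label{sec.framework}

In this section and the next, every type has the same capacity $P$, and $\delta>0$ is a small parameter. Constants hidden by $O(\cdot)$ may depend on $d$ and on the fixed parameters $R$ and $\mu$ of Section~\ref{sec.lower}, but not on $\delta$ or $P$. We set
\begin{equation}\label{eq.param}
G=\lceil 1/\delta\rceil,\quad N=G^2,\quad H=N/\delta,\quad K=\lceil dH/\delta^2\rceil,\quad h=\lceil 2H/\delta\rceil,\quad W=(K+1)^h .
\end{equation}
The capacity $P$ can be any integer with $P\ge 2(W+2N)/\delta$.

\subsection{Jobs, Gates and Blocks}

We use two kinds of jobs, both of which satisfy Assumption~\ref{as.mono}.
\begin{itemize}
\item A \emph{wide job} of type $i$ has execution time $P/p^{(i)}$.
\item A \emph{sequential job} of length $\ell$ needs one unit of each type in a nonempty set. It takes time $\ell$ if it receives at least that much, and cannot run otherwise.
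\end{itemize}

\begin{definition}[Gate]
A \emph{gate} is a series of $M$ rounds. A round has $W$ independent \emph{fork jobs}, of lengths $\tau(1+2^{-k})$ for $k=1,\dots,W$, followed by one \emph{join job} of length $\tau$. All these jobs are sequential and need one unit of every type. The join job of a round precedes all fork jobs of the next round. The gate \emph{opens} when its first fork jobs become ready, and \emph{closes} when its last join job completes.
\end{definition}

We take $M$ to be four times the number of jobs of the instance that lie outside gates, and $\tau=\delta/M$. With $W$ units of every type, a gate can be executed in time at most $3\delta$.

\begin{definition}[Block]
A \emph{block} of type $i$ consists of a spine and side jobs. Its \emph{workers} are sequential jobs of length at least $\delta$ that need one unit of type $i$. Its \emph{helpers} are sequential jobs that need one unit of type $(i\bmod d)+1$.
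\begin{itemize}
\item The \emph{spine} consists of one wide job of type $i$, one gate, and at most three helpers of length $\delta$, arranged in series. It begins with a helper, called the \emph{head}.
\item The \emph{side jobs} are workers and at most two helpers. They form SP pieces that hang from the head or from the wide job, and none of them precedes a spine job. Every chain of side jobs has length $O(1)$.
\end{itemize}
The block has \emph{load} $a$ if the total length of its workers is at most $(a+O(\delta))P$.
\end{definition}

Given a block and a number $z\ge0$, we build an instance from $N$ copies of the block, arranged in $G$ groups of $G$ copies. The copies in group $g$ have type $i\equiv g\pmod d$. All spines are joined in series, group after group. If $z>0$, each group ends with a \emph{pause}, which is a sequential job of length $Gz$ placed in series with the spines. Finally, a \emph{sink} of length $\delta$ succeeds every job that has no other successor. The pauses and the sink need one unit of type~1.

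The graph is SP. Indeed, working backwards from the sink, we alternately prepend a segment of the spine in series and add the side pieces that hang from its first job in parallel.

\subsection{Upper Bound on the Optimal Makespan}

A good schedule runs ahead along the spine and leaves the side jobs for later. It thereby keeps all $d$ types busy at once.

\begin{lemma}[Pipeline Bound]\label{lem.opt}
If the block has load $a$ and $1+a\le d(1+z)$, then $\Topt\le(1+z+O(\delta))N$.
\end{lemma}

\begin{proof}
Reserve $W+2N$ units of every type. Of these, $W$ serve the gates, the spine helpers, the pauses and the sink, and one is set aside for each side helper. The other $P'\ge(1-\delta/2)P$ units serve the wide jobs and the workers.

Run each wide job on $P'$ units. The $G$ spines of a group then take time $G(1+O(\delta))$. Once they have completed, run the side jobs of the group greedily, with one unit each. At every moment, either all $P'$ units are busy or a job of one fixed chain is running~\cite{Graham}. The side jobs thus take time at most $G(a+O(\delta))P/P'+O(1)$. Fix a constant $c$ such that these two durations are at most $G(1+c\delta)$ and $G(a+c\delta)$.

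Let $\sigma=G(1+z+2c\delta)$, and start group $g$ at time $(g-1)\sigma$. Its spines and its pause complete by time $g\sigma$. Its side jobs complete by time
\[
(g-1)\sigma+G(1+a+2c\delta)\le(g-1+d)\sigma ,
\]
which is when the next group of the same type starts. The schedule is therefore valid. Including the sink, its makespan is at most $(G+d)\sigma=(1+z+O(\delta))N$.
\end{proof}

For small $\delta$, a schedule with $T>H=N/\delta$ exceeds every ratio claimed in this paper. We may therefore assume $T\le H$ in all lower-bound proofs.

\subsection{Properties of List Schedules}

Call a job \emph{light} if it is allocated at most $K$ units of every type, and \emph{heavy} otherwise.

\begin{lemma}\label{lem.heavy}
In any schedule with $T\le H$, at most $\delta P$ workers are heavy.
\end{lemma}

\begin{proof}
A heavy worker holds more than $K$ units for time at least $\delta$. The total supply over all types is at most $dPH$. So there are at most $dPH/(K\delta)\le\delta P$ heavy workers.
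\end{proof}

The next lemma is the core of the construction. Fork jobs release their units one job at a time, and a waiting light job starts as soon as $K$ units of every type have accumulated. To prevent this, the scheduler must keep starting further fork jobs, which draws the round out.

\begin{lemma}[Gate Lemma]\label{lem.gate}
In any list schedule with $T\le H$, a light worker that is ready when a gate opens starts before that gate closes.
\end{lemma}

\begin{proof}
Suppose that a light worker $w$ waits during the whole time from the opening to the closing. For each round, consider the closed interval from the time its fork jobs become ready to the time the last of them completes. These $M$ intervals are disjoint, because join jobs have positive length. The jobs outside gates have $M/2$ starts and completions in total, so at least $M/2$ intervals contain no such event.

Let $[r,e]$ be one of these intervals. All rounds of all gates lie in series. Hence, only the fork jobs of this round start or complete in $(r,e)$. We show in three steps that $e>r+h\tau$.

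\emph{Step 1: the fork jobs complete at distinct times.} By Lemma~\ref{lem.events}, each of them starts at $r$ or when another one completes. So fork job $k$ is the last of a set $S_k$ of fork jobs that run back to back from time $r$, and it completes at time
\[
r+\tau\Big(|S_k|+\sum_{l\in S_k}2^{-l}\Big).
\]
The sum is less than $1$, so this time determines the set $S_k$. If two jobs $k\ne l$ completed together, we would have $l\in S_l=S_k$. But then $l$ would complete before $k$ starts, a contradiction.

\emph{Step 2: among any $K$ consecutive completions in $(r,e)$, at least one coincides with the start of a fork job.} Otherwise, by Lemma~\ref{lem.events}, no job starts from the first to the last of them. Each releases at least one unit of every type. So $w$ fits at the last of them, which is impossible in a list schedule.

\emph{Step 3: the round is long.} For $s\ge r$, let $n(s)$ be the number of fork jobs of the round that complete strictly after $s$. By Step~1, all but one of these complete before $e$, at distinct times. By Step~2, at least $\lfloor(n(s)-1)/K\rfloor$ fork jobs start after $s$. Each has length more than $\tau$, so
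\[
n(s+\tau)\ge\Big\lfloor\frac{n(s)-1}{K}\Big\rfloor .
\]
For $b\ge1$, we have $(K+1)^b-1\ge K(K+1)^{b-1}$. Since $n(r)=(K+1)^h$, induction gives $n(r+k\tau)\ge(K+1)^{h-k}$ for $0\le k\le h$. In particular, $n(r+h\tau)\ge1$, so $e>r+h\tau$.

Summing over at least $M/2$ rounds, the gate takes time more than $Mh\tau/2=h\delta/2\ge H$. This contradicts $T\le H$.
\end{proof}

\section{Lower Bounds for List Scheduling}\label{sec.lower}

Each lower bound now follows from a choice of block. When we analyze one block, we measure time from the completion of its head, and $i$ denotes its type.

\subsection{Arbitrary Allocations}

The first block presents the wide job with resources that become free gradually. The rate is chosen so that waiting for a larger allocation gains nothing.

\begin{theorem}\label{thm.any}
Let $d\ge1$ and $\epsilon>0$, and let $R>1$ satisfy $R-\ln R\ge d$. For every sufficiently large $P$, there is an SP instance with all capacities equal to $P$ on which every list schedule, with any allocation, satisfies
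\[
\frac{T}{\Topt}\ge 1+d\cdot\frac{R-1}{R-\ln R}-\epsilon .
\]
In particular, the ratio can be made larger than $d+\ln d$ for every $d$, and larger than $1.188d+1$ for $d\le4$.
\end{theorem}

\begin{proof}
The spine consists of the head, the gate and the wide job, in this order. For every integer $1\le k\le P$ with $R-P/k\ge\delta$, there is a worker of length $R-P/k$ that succeeds the head. The total length of the workers is at most
\[
P\int_{1/R}^{1}\Big(R-\frac1y\Big)\,dy+R=P\,(R-1-\ln R)+R .
\]
So the block has load $a=R-1-\ln R$. Take $z=(R-\ln R)/d-1\ge0$. Then $1+a=d(1+z)$, and Lemma~\ref{lem.opt} gives $\Topt\le(1+z+O(\delta))N$.

Consider any block in a list schedule with $T\le H$. Suppose that its wide job starts at time $s$ with $q$ units of type $i$. We claim that it completes no earlier than
\begin{equation}\label{eq.claim}
R-(1+R^2)\,\delta .
\end{equation}
Let $y=R-s-\delta$. If $y\le1$, the claim holds because the wide job takes time at least $1$.

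Suppose that $y>1$. For each integer $k$ with $P/y\le k\le P$, we have $R-P/k\ge s+\delta$. So at least $P-P/y$ workers of the block are longer than $s$. They are all ready when the gate opens, and the gate closes by time $s$. By Lemmas~\ref{lem.heavy} and~\ref{lem.gate}, all but at most $\delta P$ of them start in $[0,s)$, and are therefore running at time $s$. It follows that $q\le P/y+\delta P$, and
\[
s+\frac Pq\ \ge\ s+\frac{y}{1+\delta y}\ \ge\ s+y-\delta y^2\ \ge\ R-(1+R^2)\,\delta .
\]
This proves~\eqref{eq.claim}.

The spines and the pauses lie in series, so $T\ge(R+z-O(\delta))N$. As $\delta\to0$, the resulting lower bound on $T/\Topt$ tends to
\[
\frac{R+z}{1+z}=1+\frac{R-1}{1+z}=1+d\cdot\frac{R-1}{R-\ln R}.
\]

For $d\le4$, take $R=6.3$. Then $4.459<R-\ln R<4.46$, and $(R-1)/(R-\ln R)>1.188$. For $d\ge2$, we may instead take the root $R>1$ of $R-\ln R=d$. The limit is then $R=d+\ln R>d+\ln d$. For $d=1$, the first choice already exceeds $d+\ln d$.
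\end{proof}

Theorem~\ref{thm.any} answers the question of~\cite{PSR}: no list-based scheme has ratio $d$, or even $d+O(1)$. For $d=1$, it gives instances on which every list schedule is longer than $2.188\,\Topt$.

\subsection{Minimal Allocations}

The term $\sqrt d$ in the upper bounds of~\cite{PSR} balances two losses. A wide job that accepts a fraction $x$ of a resource runs for time $1/x$, possibly on an almost idle platform. A wide job that refuses may leave the fraction $x$ idle for a time of order $d$. A scheduler that knows the instance can normally tell which loss is smaller. The next block prevents this, because the future depends on the decision. Accepting delays the side jobs and makes the platform idle. Refusing lets them proceed, and they keep the wide job waiting.

\begin{theorem}\label{thm.minimal}
Let $d\ge3$ and $\epsilon>0$. For every sufficiently large $P$, there is an SP instance with all capacities equal to $P$ on which every list schedule with minimal allocations satisfies
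\[
\frac{T}{\Topt}\ge d+\frac{\sqrt{8d-7}-3}{4}-\epsilon .
\]
In particular, the ratio can be made larger than $d+\sqrt{d/2}-1$.
\end{theorem}

\begin{proof}
Define
\[
B=\frac{1+\sqrt{8d-7}}4>1,\qquad L=2B(B-1),\qquad X=\Big\lfloor\frac{P}{2B+6\delta}\Big\rfloor .
\]
Then $B+L=d-1$. For small $\delta$, we have $\delta<\min(L,1/3)$ and $1\le X<P/2$.

The spine consists of the head, a second helper, the wide job, the gate, and a last helper called the \emph{tail}, in this order. The side jobs form three pieces.
\begin{itemize}
\item The head precedes $P-X$ workers called \emph{holders}. Their lengths are distinct and lie in $(B+3\delta,B+4\delta)$.
\item The head precedes a helper of length $2\delta$, which precedes $X$ workers of length $B$, called \emph{probes}. All probes precede a helper of length $\delta$, which precedes $P-X$ workers of length $L$, called \emph{bulk jobs}.
\item The wide job precedes $\lceil XL/\delta\rceil$ workers of length $\delta$, called \emph{fillers}.
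\end{itemize}
The workers have total length at most $P(B+4\delta)+PL+\delta$, so the load is $d-1$. With $z=0$, Lemma~\ref{lem.opt} gives $\Topt\le(1+O(\delta))N$.

Consider a list schedule with minimal allocations and $T\le H$. Every sequential job receives exactly what it needs, and every wide job receives units of its own type only. We prove the following claim for each block, by induction along the spine: the tail completes no earlier than $d+B-1-O(\delta)$, and all jobs of the block have completed by then.

By induction, all earlier blocks have completed at time $0$. The helpers use a type other than $i$, so they never wait before the gate opens. The holders start at time $0$. The wide job becomes ready at time $\delta$, when exactly $X$ units of type $i$ are free and no other job is waiting. Let $q$ be its allocation. We distinguish two cases.

\emph{Case (1): $q\le X$.} The wide job starts at time $\delta$ and runs until at least $\delta+P/X\ge2B+7\delta$. The probes become ready at time $2\delta$ and find only $X-q<X$ free units. No unit of type $i$ is released before time $B$, so some probe starts at time $B$ or later. By time $B+4\delta$, the holders have completed. Since $X+q\le P$, every probe has started by then.

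The bulk jobs therefore become ready at a time $b\in[2B+\delta,\,2B+5\delta]$. At that time, only the wide job holds units of type $i$. So all bulk jobs start at $b$, and they hold $P-X$ units until $b+L$. The fillers become ready after $b$. They have total length at least $XL$, and can use at most $X$ units before $b+L$. Hence, the last filler completes no earlier than
\[
b+L\ge2B+L=d+B-1 ,
\]
and no side job completes after it.

\emph{Case (2): $q>X$.} We first show that the wide job does not start before $B+3\delta+L$. Suppose that it starts at a time $s<B+3\delta+L$. If $s\le B+3\delta$, the holders leave only $X$ units at time $s$, which is too few.

Otherwise, all probes ran during $[2\delta,B+2\delta)$, and the bulk jobs became ready at $B+3\delta$. No bulk job has completed by time $s$. If all bulk jobs started before $s$, they leave at most $X$ units. If not, a bulk job was waiting just before $s$, so type $i$ was fully used. The holders complete at distinct times, so at most one unit is released at $s$. In both situations, fewer than $q$ units are available, a contradiction.

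The wide job thus completes no earlier than $B+3\delta+L+1$. All bulk jobs start by time $B+4\delta$, because the holders have then completed and the wide job has not started. So all side jobs other than the fillers complete before the wide job does. The fillers need a further time of at least $XL/P$. The last filler completes no earlier than
\[
B+L+1+\frac{XL}{P}\ \ge\ d+\frac{L}{2B}-O(\delta)\ =\ d+B-1-O(\delta).
\]

In both cases, the fillers are light and are ready when the gate opens. By Lemma~\ref{lem.gate}, they all start before it closes. They have the same length as the tail, so they complete before the tail does. This proves the claim.

Summing over the blocks gives $T\ge(d+B-1-O(\delta))N$, and the first assertion follows as $\delta\to0$. The second follows from $\sqrt{8d-7}+1>\sqrt{8d}$, which holds for $d\ge3$.
\end{proof}

This proof does use minimality. By padding a probe, a scheduler could delay the bulk jobs without starting the wide job early.

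\subsection{Capped Allocations}

For SP graphs, the algorithm of~\cite{PSR} first computes an allocation $\mathbf p'$ whose critical path has length at most $(1+\epsilon)\Topt$. It then \emph{caps} $\mathbf p'$, replacing each entry ${p'_j}^{(i)}$ by $\min({p'_j}^{(i)},\lceil\mu P^{(i)}\rceil)$. We show that no priority rule improves its guarantees.

\begin{theorem}\label{thm.cap}
Let $d\ge1$ and $\mu,\epsilon\in(0,1/2)$. For every sufficiently large $P$, there is an SP instance with all capacities equal to $P$ and the following property. Let $\mathbf p'$ be any allocation with critical path length at most $(1+\epsilon)\Topt$. Then every list schedule that uses the capped version of $\mathbf p'$ satisfies
\[
\frac{T}{\Topt}\ge(1-2\epsilon)\Big(\frac1\mu+\frac{d-1}{1-\mu}\Big).
\]
\end{theorem}

\begin{proof}
The spine consists of the head, the gate and the wide job, in this order. Let $\ell=(d-1)/(1-\mu)$. If $d\ge2$, the head precedes $\lceil(1-\mu+2\delta)P\rceil$ workers of length $\ell$. If $d=1$, there are no workers. The load is $d-1$, so with $z=0$ we have $\Topt\le(1+O(\delta))N$.

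Suppose that $\mathbf p'$ gives $\theta N$ of the wide jobs fewer than $\lceil\mu P\rceil$ units of their type. Each of these takes time more than $1/\mu>2$, and every other wide job takes time at least $1$. The critical path of $\mathbf p'$ thus has length at least $(1+\theta)N$. Hence, $\theta\le\epsilon+O(\delta)$.

After capping, each of the other wide jobs has exactly $\lceil\mu P\rceil$ units of its type. Consider the block of such a job in a list schedule with $T\le H$. If $d\ge2$, Lemmas~\ref{lem.heavy} and~\ref{lem.gate} show that at least $(1-\mu+\delta)P$ of its workers start before the gate closes. None of them completes before time $\ell$, so the wide job cannot start before $\ell$. The same is trivially true for $d=1$. The wide job then runs for time $1/\mu-O(\delta)$. Therefore,
\[
T\ge(1-\epsilon-O(\delta))\,(\ell+1/\mu-O(\delta))\,N ,
\]
and the theorem follows for small $\delta$.
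\end{proof}

At $\mu=1-1/\phi$, the second factor in the bound equals $\phi d+1$. At $\mu=1/(\sqrt{d-1}+1)$, it equals $d+2\sqrt{d-1}$. These are the caps and the ratios of Theorems~3 and~4 in~\cite{PSR}, so both theorems are tight under every priority rule as $\epsilon\to0$.

\section{An Upper Bound for General Graphs}\label{sec.upper}

On SP graphs, the ratio of~\cite{PSR} already has a second term of order $\sqrt d$. On general graphs, their second term is of order $d^{2/3}$. We now reduce it to order $\sqrt d$, at the price of requiring $P^{\min}\ge3d$ instead of $P^{\min}\ge d^{2/3}$.

The algorithm follows the same steps as~\cite{LTW,JZ,PSR}: solve a linear program, round, cap, and apply list scheduling. The difference is that we measure the area of a job by its dominant share~\cite{DRF}. This lets us bound the slowdown due to the cap separately from the slowdown due to the rounding, so that the two large factors do not multiply. As in~\cite{PSR}, running time is measured in the size of the execution time tables.

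\begin{theorem}\label{thm.upper}
Let $\mu=1/\sqrt{3d}$ and suppose that $P^{\min}\ge3d$. For monotonic jobs on any precedence graph, minimal allocations can be computed in polynomial time such that every list schedule using them satisfies
\[
\frac{T}{\Topt}\le\frac1{\mu(1-\mu)}+\frac{(1+\mu)\,d}{(1-\mu)^2}=d+2\sqrt{3d}+O(1),
\]
where the constant in $O(1)$ is absolute.
\end{theorem}

\begin{proof}
For an allocation $p$, let $\lambda(p)=\max_ip^{(i)}/P^{(i)}$ be its dominant share, and let $m_j(p)=\lambda(p)\,t_j(p)$. Note that $m_j(p)\le t_j(p)$. The allocations of an optimal schedule satisfy
\[
\sum_jm_j(p_j)\le\sum_i\sum_j\frac{p_j^{(i)}\,t_j(p_j)}{P^{(i)}}\le d\,\Topt .
\]

For each job $j$, choose a probability distribution over its allocations of finite time, and let $\bar t_j$ and $\bar m_j$ be the means of $t_j$ and $m_j$. Minimize $Z$ subject to $\sum_j\bar m_j\le dZ$ and to $\sum_{j\in f}\bar t_j\le Z$ for every path $f$. With completion-time variables, this is a linear program of polynomial size. Its optimum satisfies $Z\le\Topt$.

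By Markov's inequality, $t_j>\bar t_j/\mu$ has probability less than $\mu$, and $m_j>\bar m_j/(1-\mu)$ has probability less than $1-\mu$. So there is an allocation $p'_j$ with
\[
t_j(p'_j)\le\frac{\bar t_j}{\mu}\qquad\text{and}\qquad m_j(p'_j)\le\frac{\bar m_j}{1-\mu}.
\]
Cap each coordinate of $p'_j$ at $\lceil\mu P^{(i)}\rceil$ to obtain $p''_j$. Then choose a minimal $p_j\preceq p''_j$ with $t_j(p_j)=t_j(p''_j)$.

Suppose that $p''_j\ne p'_j$. No coordinate shrinks by more than a factor $\lambda(p'_j)/\mu$, so Assumption~\ref{as.mono} gives $t_j(p_j)\le m_j(p'_j)/\mu$. Moreover, $\lambda(p_j)\le\mu+1/P^{\min}\le\mu(1+\mu)$, so $m_j(p_j)\le(1+\mu)\,m_j(p'_j)$. Since $\bar m_j\le\bar t_j$, every job, whether or not the cap changed it, satisfies
\begin{equation}\label{eq.round}
t_j(p_j)\le\frac{\bar t_j}{\mu(1-\mu)}\qquad\text{and}\qquad m_j(p_j)\le\frac{1+\mu}{1-\mu}\,\bar m_j .
\end{equation}

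Now take any list schedule with these allocations. Build a path $f$ backwards from a job that completes last, always moving to a predecessor that completes last. At every time before $T$, some job of $f$ is running or waiting.

When a job waits, some type $i$ has at most $\lceil\mu P^{(i)}\rceil-1<\mu P^{(i)}$ free units. The dominant shares of the running jobs then sum to more than $1-\mu$. Hence,
\[
T\le\sum_{j\in f}t_j(p_j)+\frac1{1-\mu}\sum_jm_j(p_j).
\]
Substituting~\eqref{eq.round} and the constraints of the linear program completes the proof.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have shown that global priorities cannot bring list scheduling of moldable jobs down to the ratio $d$, even with the best possible allocation and even on SP graphs. With minimal allocations and capacities at least $3d$, the best ratio is $d+\Theta(\sqrt d)$. This holds on SP graphs and on general graphs, with or without a limit on running time. Table~\ref{tab.summary} collects the bounds.

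Three questions remain. First, when padding is allowed, we only know that the second term lies between $\ln d$ and $O(\sqrt d)$. Second, for minimal allocations, the coefficient of $\sqrt d$ is at least $1/\sqrt2$, and at most $2$ on SP graphs~\cite{PSR}, but its value is unknown. Third, the capacities required by~\eqref{eq.param} are at least exponential in $d$, and we do not know whether Theorem~\ref{thm.any} holds with capacities polynomial in $d$. Our lower bounds do not apply to algorithms that leave resources idle on purpose.

\begin{table}[h]
\centering
\caption{Ratios of list scheduling with arbitrary priorities and sufficiently large capacities. All lower bounds hold on SP graphs. The last two rows omit factors $1\pm O(\epsilon)$.}\label{tab.summary}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Allocation & Lower bound & Upper bound\\
\hline\hline
Arbitrary & $d+\ln d$, and $1.188d+1$ for $d\le4$ & $d+2\sqrt{3d}+O(1)$\\
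\hline
Minimal & $d+\sqrt{d/2}-1$ for $d\ge3$ & $d+2\sqrt{3d}+O(1)$\\
\hline
As in \cite[Theorem 3]{PSR} & $\phi d+1$ & $\phi d+1$ on SP graphs~\cite{PSR}\\
\hline
As in \cite[Theorem 4]{PSR}, $d\ge4$ & $d+2\sqrt{d-1}$ & $d+2\sqrt{d-1}$ on SP graphs~\cite{PSR}\\
\hline
\end{tabular}
\end{table}

\end{document}
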